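# Adversarial Rewards with General Function Approximation: Model-free Learning without Reward Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning with a fixed reward is well understood when the learner has a Bellman-complete class of Q-functions. Much less is known when an adversary changes the reward in every episode. For general classes and bandit feedback, the best model-free regret over $K$ episodes is of order $K^{3/4}$. That result needs known reward features, and Liu, Wei and Zimmert left their removal open. We remove them. Our learner receives only a Q-function class that is closed under the Bellman optimality operators of an unknown convex set of rewards. Under bounded coverability or Bellman rank, it has regret $\widetilde O(K^{2/3})$ with bandit feedback. With full information it has regret $\widetilde O(\sqrt K)$, matching the standard bound for a fixed reward. Both bounds hold with high probability against adaptive adversaries, and both depend polylogarithmically on the number of candidate feature maps. The method takes from optimization-based adversarial imitation learning its pairing of a no-regret learner with an optimism-regularized Bellman error. We apply that error to a finite difference of two Q-functions, which lets a class of optimal values evaluate policies.

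**Keywords:** Adversarial MDPs, general function approximation, Bellman completeness, learning theory.

## 1 Introduction

An agent often faces a fixed world and a changing goal. This is modeled by a Markov decision process (MDP) whose transitions are fixed but unknown, and whose rewards are chosen by an adversary. The agent commits to a policy before seeing the reward, and competes with the best fixed policy in hindsight.

For a fixed reward, large state spaces can be handled without learning a model. It suffices to have a class of Q-functions closed under the Bellman optimality operator, together with an exploration condition such as low Bellman rank or coverability [2–4]. Xu et al. [1] showed that this extends to changing rewards. Their imitation method, OPT-AIL, lets a no-regret learner pick each reward. It then relabels all past transitions with that reward and minimizes an optimism-regularized Bellman error. There, however, the reward is known before the policy is chosen.

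**Table 1.** Dependence of regret on the number of episodes $K$, omitting logarithms. The last two rows require no reward features.

| Setting | Method | Completeness | Reward information | Regret |
|---|---|---|---|---|
| General class | GOLF [3, 4] | Optimality | Fixed reward | $K^{1/2}$ |
| General class | Policy step of OPT-AIL [1] | Optimality | Known before the episode | $K^{1/2}$ |
| Low-rank MDP | [5] | – | Full or bandit, unknown features | $K^{2/3}$ |
| Low-rank MDP with a model class | [6] | – | Full or bandit | $K^{1/2}$ |
| General class | Dig-DEC [7] | Policy evaluation | Bandit, known features | $K^{3/4}$ |
| General class | **Theorem 1** | Optimality | Full, after the episode | $K^{1/2}$ |
| General class | **Theorem 2** | Optimality | Bandit | $K^{2/3}$ |

When the reward arrives afterwards, the general model-free theory needs two further ingredients. One is a class that represents the value of every candidate policy. The other, under bandit feedback, is a known feature map in which all rewards are linear. Liu, Wei and Zimmert [7, Section 3.2] observe that their complexity measure becomes polynomial in the number of candidate maps when the map is unknown. They leave this case open, and ask for an approach that goes beyond the two-phase method available for low-rank MDPs.

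We dispense with both ingredients.

First, we introduce *optimistic secant evaluation* (OSE). The derivative of the optimal value with respect to the reward is the value of an optimal policy. A rescaled difference of two nearby optimal Q-functions therefore acts as a policy's Q-function. We test the Bellman error of this difference directly, so the small step size costs only a logarithm. Feeding the resulting values to a no-regret learner gives $\sqrt K$ regret with full information.

Second, we handle bandit feedback without estimating any single reward. On an interval where the sampling distribution is fixed, regression with the observed rewards tests the Bellman equation of the interval's *average* reward. We show that exponential weights can be updated in every episode from these interval tests alone.

Our contributions are as follows.

1. We obtain $\widetilde O(K^{2/3})$ bandit regret for general classes without reward features. This answers the question in [7] and improves its exponent.
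2. With full information, we show that adversarial rewards admit the fixed-reward regret bound under completeness for the optimality operator alone.
3. We show that completeness for mixtures of rewards cannot be dropped.

## 2 Related Work

### 2.1 MDPs with Adversarial Rewards

For linear MDPs with known features, efficient rate-optimal algorithms exist even under bandit feedback [8]. For low-rank MDPs with unknown features, Liu et al. [5] obtain $K^{2/3}$ regret. The framework of [6] improves this to $\sqrt K$, at the price of the log-cardinality of a class of transition models.

The closest work is [7]. For Bellman-complete classes that are coverable or on-policy bilinear, it gives $K^{3/4}$ bandit regret with known reward features; see also the summary in [8, Appendix A.2].

Exponential weights over policies, driven by optimistic policy evaluation, was used in [9, 10] for games with revealed opponents. Our full-information algorithm has this outer loop. For general classes, [10] assumes completeness for policy evaluation, which we avoid.

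### 2.2 General Function Approximation in Reinforcement Learning

The debiased squared Bellman error comes from [11, 3]. Its optimism-regularized form comes from [12], and its use with changing rewards from [1]. Our exploration condition is a version of the sequential extrapolation coefficient of [4].

Golowich and Moitra [13] differentiate *linear* Bellman backups to evaluate perturbed linear policies offline. The secant is a counterpart of their idea for classes with no linear structure. The random shift in our comparator argument is borrowed from follow-the-perturbed-leader [14].

## 3 Preliminary

### 3.1 Markov Decision Process

The MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, horizon $H$, initial state $s_1$ and unknown transitions $P_h$. A reward $r=(r_h)_{h\le H}$ consists of functions $r_h:\mathcal S\times\mathcal A\to[0,1]$.

We write $V^\pi_r$ for the value of $\pi$, $V^\star_r$ for the optimal value, and $Q^{\star,r}$ for the optimal Q-function. The Bellman optimality operator is
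$$\mathcal T^r_hQ_{h+1}=r_h+P_h\max_aQ_{h+1}(\cdot,a).$$

The law of $(s_h,a_h)$ under $\pi$ is $\mu^\pi_h$. For a step-$h$ function $f$, we write $\mathbb E_\pi f$ for its mean under this law. For a finite measure $m$, let $\|f\|_m^2=\sum_xm(x)f(x)^2$. The greedy policy of $Q$, with fixed tie-breaking, is $\pi_Q$.

### 3.2 Learning with Adversarial Rewards

There are $K\ge2$ episodes. Before episode $k$, the adversary picks $r^k$. It may use the transitions and the entire past, but not the learner's fresh randomness. The learner then draws a policy $\pi^k$ and observes its trajectory.

With *full information*, the function $r^k$ is revealed after the episode. With *bandit feedback*, only the values $r^k_h(s_h,a_h)$ along the trajectory are revealed. The regret is
$$\mathrm{Reg}=\max_\pi\sum_{k=1}^K\big(V^\pi_{r^k}-V^{\pi^k}_{r^k}\big),$$
where the maximum is over all policies.

### 3.3 General Function Approximation

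The learner has a class $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_H$ of $[0,H]$-valued functions. We set $\mathcal Q_{H+1}=\{0\}$.

**Assumption 1 (Bellman Completeness).** There is a convex set $\mathcal R$ of rewards that contains every $r^k$ and satisfies $\mathcal T^r_h\mathcal Q_{h+1}\subseteq\mathcal Q_h$ for all $r\in\mathcal R$ and $h\le H$.

This is the completeness assumption of [1] for a convex reward class. By backward induction, it implies $Q^{\star,r}\in\mathcal Q$ for $r\in\mathcal R$. **The set $\mathcal R$ is not given to the learner.** For example, it may consist of the rewards that are linear in an unknown feature map.

Fix $\delta\in(0,1)$, and set
$$\sigma=\frac1{2K^3},\qquad \rho=\frac{\sigma}{4K}.$$
Let $\widehat{\mathcal Q}_h\subseteq\mathcal Q_h$ be a smallest $\rho$-cover in the supremum norm, assumed finite, and let $\widehat{\mathcal Q}=\prod_h\widehat{\mathcal Q}_h$. Define
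$$\mathcal N=\max_h|\widehat{\mathcal Q}_h|,\qquad \iota=\log(4HK\mathcal N/\delta),\qquad \beta=5500H^2\iota .$$
Note that $\iota\ge1$ and $\log|\widehat{\mathcal Q}|\le H\iota$.

## 4 Optimistic Secant Evaluation

Section 4.1 describes the evaluation step and the two algorithms built on it. Section 4.2 states their guarantees.

### 4.1 Algorithm Description

Both algorithms run a no-regret learner over the greedy policies of $\widehat{\mathcal Q}$. This requires a score for $\pi_Q$ under rewards for which it is not optimal, although its Q-function need not lie in $\mathcal Q$.

For $Q,Q'\in\mathcal Q$, define their *secant* $(L,W)$ and its residual under $r$ by
$$L_h=\frac{Q_h-(1-\sigma)Q'_h}{\sigma},\qquad W_h(s)=\frac{\max_aQ_h(s,a)-(1-\sigma)\max_aQ'_h(s,a)}{\sigma},$$
$$\Delta_h=L_h-r_h-P_hW_{h+1},\qquad W_{H+1}=0 .$$

**Lemma 1.** For all $Q,Q'\in\mathcal Q$ and $r\in\mathcal R$, the following hold.

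1. $\min_aL_h(s,a)\le W_h(s)\le L_h(s,\pi_{Q,h}(s))$.
2. $W_1(s_1)\le V_r^{\pi_Q}+\sum_h\mathbb E_{\pi_Q}\Delta_h$.
3. Suppose $b,b'\in\mathcal R$ satisfy $b=(1-\sigma)b'+\sigma r$. Then the secant of $(Q^{\star,b},Q^{\star,b'})$ has $\Delta_h=0$ and $0\le L_h\le H$ for all $h$.

Part 2 says that a secant with a small residual certifies a lower bound on the value of $\pi_Q$. Part 3 supplies exact certificates.

#### 4.1.1 Evaluation via Optimism-Regularized Optimization

Call a pair $Q,Q'\in\widehat{\mathcal Q}$ *admissible* if $\|L_h\|_\infty\le2H$ for all $h$. Lemma 1 then gives $\|W_h\|_\infty\le 2H$. The pair $(Q,Q)$ is always admissible. Our regression class is
$$\mathcal G_h=\Big\{g=\frac{f-(1-\sigma)f'}{\sigma}\ :\ f,f'\in\widehat{\mathcal Q}_h,\ \|g\|_\infty\le4H\Big\}.$$

Let $\mathcal D$ be a set of trajectories, each carrying reward labels $y_1,\dots,y_H\in[0,1]$. For an admissible pair, define
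$$\mathcal E_h(g)=\sum_{\mathcal D}\big(g(s_h,a_h)-y_h-W_{h+1}(s_{h+1})\big)^2,$$
$$\mathrm{BE}(Q,Q';\mathcal D)=\sum_h\Big(\mathcal E_h(L_h)-\min_{g\in\mathcal G_h}\mathcal E_h(g)\Big).$$
The optimistic value of $Q$ is
$$U(Q;\mathcal D,\lambda)=\mathrm{clip}_{[0,H]}\ \max_{Q':\,(Q,Q')\text{ admissible}}\Big\{W_1(s_1)-\frac{\mathrm{BE}(Q,Q';\mathcal D)-H\beta}{\lambda}\Big\}.\tag{1}$$

At $Q'=Q$, the objective has the form used by model-free OPT-AIL. Estimating $Q$ and $Q'$ separately would multiply their statistical errors by $1/\sigma$. In (1), every regression target is of size $O(H)$, and $\sigma$ affects only the radius of the cover.

#### 4.1.2 Policy Update via Online Optimization

**Full information.** After each episode, we relabel the earlier trajectories with the new reward and evaluate every candidate.

> **Algorithm 1: Full-information OSE**
>
> Set $\lambda=\sqrt{K\beta/d}$ and $\eta=\sqrt{\iota/(HK)}$, with $d$ from Assumption 2 below. Set $S_1\equiv0$ on $\widehat{\mathcal Q}$. For $k=1,\dots,K$:
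>
> 1. Draw $Q^k$ from $p_k\propto e^{\eta S_k}$, and play $\pi^k=\pi_{Q^k}$.
> 2. Observe $r^k$. Let $\mathcal D^k$ be the trajectories of episodes $1,\dots,k-1$, labeled by $r^k$.
> 3. Set $S_{k+1}(Q)=S_k(Q)+U(Q;\mathcal D^k,\lambda)$ for every $Q$.

**Bandit feedback.** Relabeling is now impossible, so we use the observed rewards as labels. Their average is meaningful only if the sampling distribution stays fixed. We therefore write $p_k$ as an equal mixture of a frozen distribution $q$ and a remainder. Only the episodes drawn from $q$, called *probes*, are used for evaluation.

> **Algorithm 2: Bandit OSE**
>
> Set $n=\min\{K,\lceil(K^2d/\iota)^{1/3}\rceil\}$, $\eta=1/(2nH)$, $\gamma=\sqrt{\beta/(nd)}$ and $S_1\equiv0$. Write $p_k\propto e^{\eta S_k}$. Split the episodes into blocks of length $n$, the last possibly shorter. In a block starting at episode $a$, set $q=p_a$. For each episode $k$ of the block:
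>
> 1. With probability $1/2$, mark $k$ as a probe and draw $Q^k\sim q$. Otherwise draw $Q^k\sim2p_k-q$. Play $\pi^k=\pi_{Q^k}$.
> 2. For $a\le j\le k$, let $\mathcal D_{j,k}$ be the probes among episodes $j,\dots,k$, labeled by their observed rewards.
> 3. For every $Q$, set
> $$S_{k+1}(Q)=\min_{a\le j\le k}\Big\{S_j(Q)+(k-j+1)\,U\big(Q;\mathcal D_{j,k},\gamma(k-j+1)\big)\Big\}.$$

By induction, $S_a\le S_k\le S_a+nH$ throughout a block, including after its last update. Hence $p_k\ge e^{-1/2}q\ge q/2$, so $2p_k-q$ is a distribution and $Q^k$ has law $p_k$.

The minimum in step 3 ensures that, on every interval of the block, a score grows by no more than the certified value. This is needed because certificates bound values from one side only.

### 4.2 Theoretical Analysis

Let $\mathcal F_h=\mathrm{span}\{f-f':f,f'\in\mathcal Q_h\}$. Under Assumption 1, every Bellman residual $Q_h-\mathcal T_h^rQ_{h+1}$ is a difference of this form. Conversely, each such difference is a difference of two residuals. So $\mathcal F_h$ is the span of the Bellman residuals for any single $r\in\mathcal R$.

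**Assumption 2 (Low Extrapolation Coefficient).** There is a known $d\ge1$ with the following property. For every $h$, all greedy policies $\pi^1,\dots,\pi^K$ of $\mathcal Q$, and all $f^1,\dots,f^K\in\mathcal F_h$ with $\|f^k\|_\infty\le1$,
$$\sum_{k=1}^K\frac{(\mathbb E_{\pi^k}f^k)^2}{1+\sum_{i<k}\mathbb E_{\pi^i}[(f^k)^2]}\le d .$$

**Lemma 2.** Assumption 2 holds in each of the following cases.

1. *Coverability.* If $\sum_{s,a}\sup_\pi\mu_h^\pi(s,a)\le C$ for all $h$, then $d=2C\log(1+CK)$ suffices.
2. *Bellman rank.* Suppose that, for one $r\in\mathcal R$ and all $h$, the matrix $\big(\mathbb E_{\pi_{Q'}}[Q_h-\mathcal T_h^rQ_{h+1}]\big)_{Q',Q\in\mathcal Q}$ has rank at most $p\ge1$. Then $d=2p\log(1+pK)$ suffices.

**Theorem 1 (Regret of Full-information OSE).** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Reg}=O\big(H^2\sqrt{dK\iota}\big).$$

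**Theorem 2 (Regret of Bandit OSE).** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathrm{Reg}=O\big(H^2d^{1/3}(K\iota)^{2/3}\big).$$

The hidden constants are absolute. All proofs are in Appendix A.

*Remark 4.1 (Unknown features).* Suppose each $\mathcal Q_h$ lies in a union of $M$ linear spaces of dimension $p$, one for each candidate feature map. A volume bound gives
$$\log\mathcal N\le\log M+p\log(1+16HK^4).$$
Both theorems thus depend on $M$ only through $\log M$, as sought in [7]. Low-rank MDPs with rewards linear in the unknown transition features are one example, with coverability $O(p|\mathcal A|)$. The theorems themselves place no rank condition on the transitions.

*Remark 4.2 (Rates).* After rescaling returns to $[0,H]$, Theorem 1 matches the fixed-reward coverability bound of [4], up to logarithmic factors and the finer cover. The order $\sqrt K$ is necessary already for $H=1$ and two actions [15]. We do not claim that the exponent in Theorem 2 is optimal.

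*Remark 4.3 (Completeness for policy evaluation).* The two kinds of completeness in Table 1 are different assumptions, and our method handles either. Suppose $\mathcal Q$ is instead closed under the evaluation operators of a finite policy class $\Pi$, for all $r\in\mathcal R$. Suppose also that Assumption 2 holds for policies in $\Pi$.

Run the weights over $\Pi$, take $\mathcal G_h=\widehat{\mathcal Q}_h$, and use the certificates $L=f\in\widehat{\mathcal Q}$ and $W_h=f_h(\cdot,\pi_h)$. Part 2 of Lemma 1 becomes an identity. The true Q-function of the best policy in $\Pi$ replaces part 3 and Lemma 5. The remaining proofs are unchanged, and give both bounds against $\Pi$ with $\iota+\log|\Pi|$ in place of $\iota$.

Finally, completeness for the individual rewards is not enough.

**Proposition 1.** For $H\ge3$ and $2\le K\le2^{H-2}$, there are two rewards, a class with $|\mathcal Q|=2$, and a family of MDPs with the following properties. In each MDP, the class is complete for both rewards and has Bellman rank at most one. Regret zero is achievable if each reward is announced beforehand. If rewards are revealed afterwards, every learner has expected regret at least $K/4$ on some MDP of the family.

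## 5 Conclusion

We have shown that a Q-function class complete over a convex set of rewards suffices for learning against adversarial rewards, with no reward features and no class of policy values. With full information the rate in $K$ is optimal. With bandit feedback we prove $K^{2/3}$, and whether $\sqrt K$ is possible remains open.

The results have three further limits. The algorithms enumerate a cover, so they are not computationally efficient. The secant would amplify a violation of completeness by $1/\sigma$. Assumption 2 concerns the span of the residuals, and we do not know whether the generalized eluder coefficient of [1] would suffice in its place.

## Appendix A: Omitted Proof

### A.1 Proof of Lemma 1

At a maximizer $a$ of $Q_h(s,\cdot)$, the inequality $Q'_h(s,a)\le\max_{a'}Q'_h(s,a')$ gives $L_h(s,a)\ge W_h(s)$. In the same way, $L_h(s,a')\le W_h(s)$ at a maximizer $a'$ of $Q'_h(s,\cdot)$. This proves part 1.

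By part 1,
$$\mathbb E_{\pi_Q}W_h(s_h)\le\mathbb E_{\pi_Q}L_h=\mathbb E_{\pi_Q}[\Delta_h+r_h]+\mathbb E_{\pi_Q}W_{h+1}(s_{h+1}).$$
Summing over $h$ proves part 2.

For part 3, subtract $1-\sigma$ times the Bellman equation for $b'$ from the one for $b$, and divide by $\sigma$. This gives $L_h=r_h+P_hW_{h+1}$. Part 1 and backward induction then give $0\le L_h,W_h\le H-h+1$. ∎

### A.2 Proof of Theorem 1

We treat the evaluation steps of both algorithms together. To each call of (1), we attach a set $I$ of episodes and measures $m_h$:

- In episode $k$ of Algorithm 1, let $I=\{k\}$ and $m_h=\sum_{i<k}\mu_h^{\pi^i}$.
- For $\mathcal D_{j,k}$ in Algorithm 2, let $I=\{j,\dots,k\}$ and $m_h=\frac{|I|}2\nu_h$, where $\nu_h=\mathbb E_{Q\sim q}\,\mu_h^{\pi_Q}$.

In both cases $m_h$ has mass at most $K$. The average $r^I=|I|^{-1}\sum_{i\in I}r^i$ lies in $\mathcal R$. Define
$$\omega_h(\pi;m)=\sup\Big\{\mathbb E_\pi f-\tfrac12\|f\|_m^2\ :\ f\in\mathcal F_h,\ \|f\|_\infty\le5H\Big\}\ \ge0 .$$
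The next two lemmas are proved in A.4 and A.5.

**Lemma 3 (Optimism and Evaluation Error).** For either algorithm, the following holds with probability at least $1-\delta/2$. There are $\bar Q\in\widehat{\mathcal Q}$ and numbers $v_1,\dots,v_K$ with $\sum_kv_k\ge\max_\pi\sum_kV^\pi_{r^k}-3H$, such that every call satisfies
$$|I|\,U(\bar Q;\mathcal D,\lambda)\ge\sum_{i\in I}v_i,\tag{2}$$
$$U(Q;\mathcal D,\lambda)\le V^{\pi_Q}_{r^I}+\frac{2H\beta}\lambda+\sum_h\omega_h(\pi_Q;m_h/\lambda)\quad\text{for all }Q\in\widehat{\mathcal Q}.\tag{3}$$

**Lemma 4 (Upper Bound on Extrapolation Error).** For all greedy policies $\pi^1,\dots,\pi^K$ and all $\lambda>0$,
$$\sum_k\omega_h\Big(\pi^k;\frac1\lambda\sum_{i<k}\mu_h^{\pi^i}\Big)\le\frac{13H^2K}\lambda+\frac{\lambda d}2.\tag{4}$$
For every distribution $q$ on $\widehat{\mathcal Q}$, with $\nu_h=\mathbb E_q\,\mu_h^{\pi_Q}$, and every $\gamma>0$,
$$\mathbb E_{Q\sim q}\,\omega_h\Big(\pi_Q;\frac{\nu_h}{2\gamma}\Big)\le\frac{13H^2}{\gamma K}+\frac{\gamma d}2.\tag{5}$$

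We now prove the theorem. Write $U^k=U(\cdot\,;\mathcal D^k,\lambda)$. By (2),
$$\mathrm{Reg}\le3H+\underbrace{\sum_k\big(U^k(\bar Q)-U^k(Q^k)\big)}_{\text{online error}}+\underbrace{\sum_k\big(U^k(Q^k)-V_{r^k}^{\pi^k}\big)}_{\text{evaluation error}} .$$

Telescoping Lemma 8 gives
$$\sum_k\big(U^k(\bar Q)-\mathbb E_{p_k}U^k\big)\le\frac{H\iota}\eta+\frac{\eta H^2K}8\le2H^{3/2}\sqrt{K\iota}.$$
The function $U^k$ depends only on $r^k$ and earlier trajectories, so it is determined before $Q^k$ is drawn. By Lemma 9, with probability at least $1-\delta/2$, replacing $\mathbb E_{p_k}U^k$ by $U^k(Q^k)$ costs at most $H\sqrt{K\iota}$ in total.

By (3), (4) and $13H^2\le\beta$, the evaluation error is at most
$$\frac{3HK\beta}\lambda+\frac{H\lambda d}2\le4H\sqrt{dK\beta}.$$
Adding these bounds proves the theorem. ∎

### A.3 Proof of Theorem 2

If $K\le d\iota^2$, the claim follows from $\mathrm{Reg}\le HK$. Otherwise $x=(K^2d/\iota)^{1/3}$ lies in $[1,K]$, so $x\le n\le2x$.

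Work on the event of Lemma 3. Define
$$g_k(Q)=V^{\pi_Q}_{r^k},\qquad \Phi(S)=\frac1\eta\log\sum_Qe^{\eta S(Q)},\qquad p_S=\nabla\Phi(S)\propto e^{\eta S}.$$

**Step 1: the comparator's score.** We claim that $S_k(\bar Q)\ge\sum_{i<k}v_i$ for every $k$. If this holds up to $k$, then (2) shows that every term in the minimum defining $S_{k+1}(\bar Q)$ is at least $\sum_{i\le k}v_i$. The claim follows by induction, and hence
$$\Phi(S_{K+1})\ge S_{K+1}(\bar Q)\ge\max_\pi\sum_kV^\pi_{r^k}-3H.\tag{6}$$

**Step 2: one error bound for a whole block.** Fix a block $\{a,\dots,a'-1\}$, with its $q$ and $\nu_h$. Every call in this block has $m_h/\lambda=\nu_h/(2\gamma)$. Put
$$\xi(Q)=\frac{2H\beta}\gamma+n\sum_h\omega_h\Big(\pi_Q;\frac{\nu_h}{2\gamma}\Big).$$
The update rule and (3) give, pointwise in $Q$,
$$S_k-S_j\le\sum_{i=j}^{k-1}g_i+\xi\qquad(a\le j\le k\le a').\tag{7}$$
By (5) and $n\le K$,
$$\mathbb E_q\xi\le\frac{3H\beta}\gamma+\frac{nH\gamma d}2\le4H\sqrt{nd\beta}.\tag{8}$$

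**Step 3: comparison with corrected scores.** For $a\le k\le a'$, define pointwise
$$T_k=\min_{a\le j\le k}\Big\{S_j+\sum_{i=j}^{k-1}g_i\Big\}.$$
Then $T_a=S_a$ and $T_{k+1}\le T_k+g_k$. By (7), $0\le S_k-T_k\le\xi$.

Both $S_k$ and $T_k$ lie in the box $\{S:S_a\le S\le S_a+nH\}$. On this box, $p_S\le e^{1/2}q\le2q$. Integrating $\nabla\Phi$ along the segment from $T_{a'}$ to $S_{a'}$ therefore gives
$$\Phi(S_{a'})-\Phi(T_{a'})\le2\,\mathbb E_q\xi .$$

Along the segment from $T_k$ to $S_k$, the derivative of $\mathbb E_{p_S}g_k$ is
$$\eta\,\mathbb E_{p_S}\big[(g_k-\mathbb E_{p_S}g_k)(S_k-T_k)\big].$$
Its absolute value is at most $2\eta H\,\mathbb E_q\xi=\mathbb E_q\xi/n$. Monotonicity of $\Phi$ and Lemma 8 now yield
$$\Phi(T_{k+1})-\Phi(T_k)\le\mathbb E_{p_{T_k}}g_k+\frac{\eta H^2}8\le\mathbb E_{p_k}g_k+\frac{\mathbb E_q\xi}n+\frac{\eta H^2}8 .$$
Summing over the block, we obtain
$$\Phi(S_{a'})-\Phi(S_a)\le\sum_{k=a}^{a'-1}\Big(\mathbb E_{p_k}g_k+\frac{\eta H^2}8\Big)+3\,\mathbb E_q\xi.\tag{9}$$

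**Step 4: summing over blocks.** There are at most $2K/n$ blocks, and $\Phi(S_1)\le H\iota/\eta=2nH^2\iota$. Given the past and $r^k$, the draw $Q^k$ has law $p_k$. By Lemma 9, with probability at least $1-\delta/2$,
$$\sum_k\big(\mathbb E_{p_k}g_k-g_k(Q^k)\big)\le H\sqrt{K\iota}.$$
Combining this with (6), (8) and (9) gives
$$\mathrm{Reg}\le3H+2nH^2\iota+\frac{HK}{16n}+24HK\sqrt{\frac{d\beta}n}+H\sqrt{K\iota}.$$
Since $x\le n\le2x$, every term is $O\big(H^2d^{1/3}(K\iota)^{2/3}\big)$. ∎

### A.4 Proof of Lemma 3

We use two auxiliary lemmas, proved in A.6 and A.7. The first finds a single base reward whose secants account for almost all of the best policy's return.

**Lemma 5.** For any $r^1,\dots,r^K\in\mathcal R$, there are $b,b^1,\dots,b^K\in\mathcal R$ with $b=(1-\sigma)b^k+\sigma r^k$ for all $k$, such that
$$u_k:=\frac{V^\star_b-(1-\sigma)V^\star_{b^k}}\sigma\qquad\text{satisfy}\qquad\sum_ku_k\ge\max_\pi\sum_kV^\pi_{r^k}-2H .$$

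**Lemma 6.** With probability at least $1-\delta/2$, the following hold for every call and every admissible pair, with residuals taken under $r^I$.

1. $\mathrm{BE}\ge\frac12\sum_h\|\Delta_h\|_{m_h}^2-H\beta$.
2. If $\|\Delta_h\|_\infty\le1/K$ for all $h$, then $\mathrm{BE}\le H\beta$.

Work on the event of Lemma 6.

*Proof of (3).* For an admissible pair,
$$\Delta_h=\frac{(Q_h-\mathcal T_h^{r^I}Q_{h+1})-(1-\sigma)(Q'_h-\mathcal T_h^{r^I}Q'_{h+1})}{\sigma}\in\mathcal F_h,$$
and $\|\Delta_h\|_\infty\le4H+1\le5H$. By part 2 of Lemma 1 and part 1 of Lemma 6, the objective in (1) is at most
$$V_{r^I}^{\pi_Q}+\sum_h\Big(\mathbb E_{\pi_Q}\Delta_h-\frac{\|\Delta_h\|_{m_h}^2}{2\lambda}\Big)+\frac{2H\beta}\lambda .$$
This is at most the right side of (3). That side is nonnegative, so clipping preserves the bound.

*Proof of (2).* Apply Lemma 5 to the realized rewards. Let $\bar Q\in\widehat{\mathcal Q}$ be within $\rho$ of $Q^{\star,b}$, and put $v_k=u_k-1/(2K)$. The required bound on $\sum_kv_k$ follows.

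Given a call, let $b^I$ be the average of $b^i$ over $i\in I$. Then $b=(1-\sigma)b^I+\sigma r^I$. By part 3 of Lemma 1, the secant $(L^\star,W^\star)$ of $(Q^{\star,b},Q^{\star,b^I})$ has zero residual and values in $[0,H]$. Since $r\mapsto V^\star_r$ is convex,
$$W^\star_1(s_1)\ge\frac1{|I|}\sum_{i\in I}u_i.$$

Choose $Q'\in\widehat{\mathcal Q}$ within $\rho$ of $Q^{\star,b^I}$. The secant of $(\bar Q,Q')$ is uniformly within $2\rho/\sigma=1/(2K)$ of $(L^\star,W^\star)$. This pair is therefore admissible and has $\|\Delta_h\|_\infty\le1/K$.

By part 2 of Lemma 6, its objective in (1) is at least $W_1^\star(s_1)-1/(2K)$. This number is at most $H$, so the lower bound survives clipping. ∎

### A.5 Proof of Lemma 4

Take any $f^k\in\mathcal F_h$ with $\|f^k\|_\infty\le5H$, and put $D_k=25H^2+\sum_{i<k}\mathbb E_{\pi^i}[(f^k)^2]$. Assumption 2, applied to $f^k/(5H)$, gives $\sum_k(\mathbb E_{\pi^k}f^k)^2/D_k\le d$.

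For every real $z$, we have $z\le D_k/(2\lambda)+\lambda z^2/(2D_k)$. Hence
$$\sum_k\Big(\mathbb E_{\pi^k}f^k-\frac1{2\lambda}\sum_{i<k}\mathbb E_{\pi^i}[(f^k)^2]\Big)\le\frac{13H^2K}\lambda+\frac{\lambda d}2.\tag{10}$$
Taking the supremum over each $f^k$ proves (4).

For (5), assign any such function $f_Q$ to each $Q$. Draw $Q^1,\dots,Q^K$ independently from $q$, and apply (10) with $\pi^k=\pi_{Q^k}$, $f^k=f_{Q^k}$ and $\lambda=\gamma K$. Taking expectations and dividing by $K$ gives
$$\mathbb E_q\Big[\mathbb E_{\pi_Q}f_Q-\frac{K-1}{4\gamma K}\|f_Q\|_{\nu_h}^2\Big]\le\frac{13H^2}{\gamma K}+\frac{\gamma d}2 .$$
Replacing $(K-1)/K$ by $1$ can only decrease the left side. Taking the supremum over each $f_Q$ proves (5). ∎

### A.6 Proof of Lemma 5

For $w\in\mathbb R^K$, let $F(w)=\max_\pi\sum_kw_kV^\pi_{r^k}$, attained by a policy $\pi_w$. The function $F$ is convex. In each coordinate it is nondecreasing and $H$-Lipschitz. With $t=1/K^2$ and unit vectors $e_k$, define
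$$A_k(w)=\frac{F(w)-F(w-te_k)}t\in[0,H].$$

Evaluating $\pi_w$ at $w+te_k$ shows that $A_k(w+te_k)\ge V^{\pi_w}_{r^k}$. For $w\in[1,1+1/K]^K$, it follows that
$$\sum_kA_k(w+te_k)\ge\sum_kV_{r^k}^{\pi_w}\ge F(w)-H\ge F(\mathbf 1)-H .$$

Let $w$ be uniform on this cube. The laws of $w$ and $w+te_k$ are at total variation distance $tK=1/K$. Thus $\mathbb EA_k(w)\ge\mathbb EA_k(w+te_k)-H/K$. Some $w$ in the cube therefore satisfies $\sum_kA_k(w)\ge F(\mathbf 1)-2H$.

Fix this $w$, and let $Z=\sum_kw_k\le2K$. Set
$$b=\frac1Z\sum_kw_kr^k,\qquad b^k=\frac{b-\sigma r^k}{1-\sigma}.$$
Since $w_k/Z\ge\sigma$, these are all convex combinations of $r^1,\dots,r^K$. By positive homogeneity of $F$,
$$u_k=\frac{F(w)-F(w-\sigma Ze_k)}{\sigma Z}.$$
We have $\sigma Z\le t$, and a backward difference quotient of a convex function does not decrease when the step shrinks. Hence $u_k\ge A_k(w)$. ∎

### A.7 Proof of Lemma 6

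Fix a step $h$, a call, and the function $W_{h+1}$ of an admissible pair. Write $\bar g=r^I_h+P_hW_{h+1}$ and $\|\cdot\|=\|\cdot\|_{m_h}$. We first show that, with probability at least $1-\delta/2$, all such choices and all $f,g\in\mathcal G_h$ satisfy
$$\Big|\mathcal E_h(f)-\mathcal E_h(g)-\big(\|f-\bar g\|^2-\|g-\bar g\|^2\big)\Big|\le\tfrac14\|f-g\|^2+\beta-2.\tag{11}$$

A trajectory contributes
$$X=(f-g)\big(f+g-2y_h-2W_{h+1}(s_{h+1})\big)$$
to $\mathcal E_h(f)-\mathcal E_h(g)$, where $f$ and $g$ are evaluated at $(s_h,a_h)$. We have $|f|,|g|\le4H$ and $|y_h+W_{h+1}|\le3H$. Hence $|X|\le49H^2$ and $X^2\le196H^2(f-g)^2$.

*Algorithm 2.* Let $X_i$ be the contribution of episode $i$, with $X_i=0$ if it is not a probe. Given the past and $r^i$, its mean is
$$\tfrac12\,\mathbb E_{\nu_h}\big[(f-g)(f+g-2r_h^i-2P_hW_{h+1})\big].$$
This is affine in $r^i$, and $\nu_h$ is fixed throughout the block. The conditional means over $i\in I$ therefore sum to $\|f-\bar g\|^2-\|g-\bar g\|^2$. The conditional second moments sum to at most $196H^2\|f-g\|^2$.

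*Algorithm 1.* First take the labels from a fixed reward function, and define $\bar g$ with that reward. Conditioning on the past and $\pi^i$ gives the same two sums.

To cover the possible rewards, fix $Q^\circ\in\mathcal Q_{h+1}$. By completeness, $r_h+P_h\max_aQ^\circ(\cdot,a)\in\mathcal Q_h$ for every $r\in\mathcal R$. A fixed translate of $\widehat{\mathcal Q}_h$, clipped to $[0,1]$, is thus a $\rho$-cover of the step-$h$ rewards with at most $\mathcal N$ elements. Moving the reward by $\rho$ changes the left side of (11) by at most $32HK\rho\le H$.

*Union bound.* Apply Lemma 7 to the centered contributions, with both signs and $\alpha=1/(784H^2)$. Count the signs, steps, calls, pairs $(f,g)$, functions $W_{h+1}$ and reward centers. There are at most $2HK^2\mathcal N^7$ combinations. With probability at least $1-\delta/2$, all deviations are therefore at most
$$\tfrac14\|f-g\|^2+784H^2\cdot7\iota+H .$$
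This implies (11).

*Part 1.* We have
$$\bar g=\frac{\mathcal T_h^{r^I}Q_{h+1}-(1-\sigma)\mathcal T_h^{r^I}Q'_{h+1}}\sigma,\qquad\|\bar g\|_\infty\le3H.$$
Both backups lie in $\mathcal Q_h$. Rounding them to the cover gives $g\in\mathcal G_h$ with $\|g-\bar g\|_\infty\le1/(2K)$, so $\|g-\bar g\|^2\le1$.

Apply (11) with $f=L_h$, for which $f-\bar g=\Delta_h$. Since $\|f-g\|^2\le2\|\Delta_h\|^2+2\|g-\bar g\|^2$,
$$\mathcal E_h(L_h)-\mathcal E_h(g)\ge\tfrac12\|\Delta_h\|^2-\tfrac32-(\beta-2)\ge\tfrac12\|\Delta_h\|^2-\beta .$$

*Part 2.* Here $\|\Delta_h\|^2\le1$. For every $g\in\mathcal G_h$, (11) gives
$$\mathcal E_h(L_h)-\mathcal E_h(g)\le\tfrac32\|\Delta_h\|^2-\tfrac12\|g-\bar g\|^2+\beta-2\le\beta .$$
Summing over $h$ completes both parts. ∎

### A.8 Proof of Lemma 2

Both parts are standard potential arguments; compare [4].

*Coverability.* Let $\bar\mu(x)=\sup_\pi\mu_h^\pi(x)$, and restrict attention to its support. Put $m_k=\bar\mu/C+\sum_{i\le k}\mu_h^{\pi^i}$. By Cauchy–Schwarz,
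$$(\mathbb E_{\pi^k}f^k)^2\le\Big(\sum_x\frac{\mu_h^{\pi^k}(x)^2}{m_k(x)}\Big)\Big(2+\sum_{i<k}\mathbb E_{\pi^i}[(f^k)^2]\Big).$$
The sum in Assumption 2 is therefore at most
$$2\sum_x\bar\mu(x)\sum_k\frac{m_k(x)-m_{k-1}(x)}{m_k(x)}\le2\sum_x\bar\mu(x)\log\frac{m_K(x)}{m_0(x)}\le2C\log(1+CK).$$

*Bellman rank.* On $\mathcal F_h$, the functionals $\mathbb E_{\pi^1},\dots,\mathbb E_{\pi^K}$ span a space of dimension at most $p$. Choose among them a basis of maximal volume. By Cramer's rule, padding with zeros if necessary, we can write $\mathbb E_{\pi^i}f^k=\langle c_i,w_k\rangle$ with $c_i,w_k\in[-1,1]^p$.

Let $\Lambda_k=\mathrm{Id}/p+\sum_{i\le k}c_ic_i^\top$. Then $\|w_k\|_{\Lambda_k}^2\le2+\sum_{i<k}\mathbb E_{\pi^i}[(f^k)^2]$. The sum in Assumption 2 is thus at most
$$2\sum_k\|c_k\|^2_{\Lambda_k^{-1}}=2\sum_k\Big(1-\frac{\det\Lambda_{k-1}}{\det\Lambda_k}\Big)\le2\log\frac{\det\Lambda_K}{\det\Lambda_0}\le2p\log(1+pK).\qquad∎$$

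### A.9 Proof of Proposition 1

Let $\mathcal A=\{0,1\}$. Before step $H$, the state records the actions taken and all rewards are zero. At step $H$, the state is *good* if the first $H-1$ actions equal a secret string, and *bad* otherwise. For $j\in\{0,1\}$, let
$$r^{(j)}_H(s,a)=\mathbf 1\{s\text{ is good, or }a=j\}.$$

Take $\mathcal Q_H=\{r_H^{(0)},r_H^{(1)}\}$, and $\mathcal Q_h=\{1\}$ for $h<H$. Since $\max_ar^{(j)}_H(s,a)=1$ at every state, the class is complete for both rewards. Each $\mathcal F_h$ has dimension at most one. A learner told $j$ beforehand earns the maximal reward by playing $j$ at the last step.

Now draw the secret uniformly, and draw $j$ uniformly and independently in each episode. Until it first reaches the good state, the learner behaves as it would in an MDP with no good state. In that MDP it tries at most $K$ strings. It therefore ever reaches the good state with probability at most $K/2^{H-1}\le1/2$.

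In each episode, $j$ is independent of the trajectory, so the learner's expected reward is at most $3/4$. The secret string earns $1$ in every episode. The expected regret is thus at least $K/4$ on average over secrets, and hence for some secret. ∎

### A.10 Technical Lemmas

**Lemma 7 (Freedman's inequality [16]).** Let $Z_1,\dots,Z_T$ be martingale differences with $|Z_i|\le R$, and fix $\alpha\in(0,1/R]$. With probability at least $1-\delta'$,
$$\sum_iZ_i\le\alpha\sum_i\mathbb E_{i-1}[Z_i^2]+\frac{\log(1/\delta')}\alpha .$$

**Lemma 8 (Hoeffding's lemma [15]).** On a finite set, let $\Phi(S)=\eta^{-1}\log\sum_Qe^{\eta S(Q)}$ and $p_S\propto e^{\eta S}$. For every $[0,H]$-valued function $g$,
$$\Phi(S+g)-\Phi(S)\le\mathbb E_{p_S}g+\frac{\eta H^2}8 .$$

**Lemma 9 (Azuma–Hoeffding inequality [15]).** Let $Y_1,\dots,Y_K$ be adapted and $[0,H]$-valued. With probability at least $1-\delta/2$,
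$$\sum_k(\mathbb E_{k-1}Y_k-Y_k)\le H\sqrt{K\log(2/\delta)/2}\le H\sqrt{K\iota}.$$
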